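\documentclass[10pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title{Minimax Algorithm for Fisher Production Models\\ with Separable Gross Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shin and Kapoor that there is a PTAS for equilibrium in Fisher markets with linear production constraints and separable concave utilities satisfying W.G.S.\ ({\em Weak Gross Substitutes}). As in their paper, marginal utilities are finite and are accessed by queries, output is bounded, and all items can be supplied in positive amounts.

The proof replaces their auction by a convex-concave zero-sum game on welfare weights and allocations. Either player can copy the other, so the game has value zero. Convex minimization finds a nearly optimal strategy, and one linear program turns it into prices. The number of arithmetic operations and queries is polynomial in the input length and $1/\epsilon$. The market clears exactly and all production plans are exactly optimal.
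\end{abstract}

\section{Introduction}
A market with production is in equilibrium when consumers maximize utility, producers maximize profit, and demand meets supply. Arrow and Debreu \cite{AD54} established existence by a fixed point argument. Algorithms need more structure, and the main approaches are convex programs, cutting planes in price space, and market dynamics such as auctions.

The convex program of Eisenberg and Gale \cite{EG59} has been extended to homothetic utilities and to production \cite{JVY05,TXZ26}. Separable W.G.S.\ utilities, however, are usually not homothetic. Chen, Ye and Zhang \cite{CYZ10} give convex formulations for several particular non-homogeneous classes. Codenotti, McCune and Varadarajan \cite{CMV05} obtain polynomial time for W.G.S.\ consumers when production is restricted to be positive. They apply the ellipsoid method to prices, an approach that rests on a separation inequality for the excess demand of the kind proved in \cite{ABH59}. Cheung, Cole and Tao \cite{CCT25} prove that proportional response converges for gross substitutes, and Tao, Xing and Zheng \cite{TXZ26} extend the convergence to convex production costs.

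Auctions are known for W.G.S.\ markets without production \cite{GKV04,GHV19} and for a production model with linear utilities \cite{KMV07}. The closest work to this one is that of Shin and Kapoor \cite{SK13}, who allow separable W.G.S.\ utilities and many linear constraints per producer. Their Theorem 6.1 states that this problem has a PTAS, with guarantees for each item, consumer and producer separately. Prices in their auction move in both directions, and several invariants must be restored after every change of the production plans.

In this paper we prove that theorem under the assumptions of \cite{SK13}, which are listed in Section~\ref{model}. Following Negishi \cite{N60}, we look for weights such that maximizing the weighted sum of utilities makes every consumer spend her budget. The main observation is that this search is a convex-concave game. One player's convexity comes from concavity of the utilities, and the other player's concavity comes from W.G.S. The proof uses no demand function, separation inequality, fixed point theorem or convergence argument. Its outside tools are the minimax theorem and standard linear and convex programming, none of which concerns markets.

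Some ingredients are borrowed. Payoffs that vanish on the diagonal go back to Nikaid\^o and Isoda \cite{NI55}. Devanur, Garg and V\'egh \cite{DGV16} describe linear exchange markets by a convex program with a perspective term and optimum zero. Our rounding step uses the penalty idea behind Ekeland's variational principle \cite{E74}. We have not seen the game (\ref{game}) elsewhere.

Section~\ref{model} gives the model. Sections~\ref{overview} and~\ref{procedures} describe the algorithm, and Section~\ref{properties} proves the three lemmas on which it rests. Section~\ref{analysis} deduces the theorem. The Appendix contains two routine constructions for accessing the utilities.

\section{Production Model}\label{model}
The market equilibrium problem with production, {\em MEP}, has $n$ consumers, $q$ producers and $m$ divisible items. A price vector is written $P=(p_j)$.

\paragraph{Consumers}
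Consumer $i$ has a budget $e_i>0$ and utility $U_i(X_i)=\sum_j u_{ij}(x_{ij})$ for a bundle $X_i\ge0$. Each $u_{ij}$ is concave, non-decreasing and differentiable on $[0,\infty)$, and we normalize $u_{ij}(0)=0$. Its derivative $v_{ij}$ is therefore continuous and non-increasing. As in \cite{GKV04,SK13}, we use the W.G.S.\ property in the form
\begin{equation}\label{wgs}
y\,v_{ij}(y)\ \mbox{ is non-decreasing in } y .
\end{equation}
In particular, each $v_{ij}$ is either identically zero or positive everywhere.

\paragraph{Producers}
Producer $s$ chooses a plan $Z_s=(z_{sj})$ in a rational polyhedron $\cZ_s=\{Z: A_sZ\le K_s\}$ and earns $P\cdot Z_s$. The constraints may include $Z\ge 0$, but need not, so items may serve as inputs. A stock of raw items is a producer with a single plan. The set of feasible allocations is
\[
\cX=\Big\{X\ge0:\ \mbox{there are } Z_s\in\cZ_s \mbox{ with } \sum_i x_{ij}\le\sum_s z_{sj}\ \mbox{ for all } j\Big\}.
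\]

\paragraph{Assumptions}
\begin{enumerate}
\item[(A1)] $\cX$ is bounded, and some choice of plans supplies a positive amount of every item.
\item[(A2)] Every $v_{ij}(0)$ is finite, and every consumer has some $v_{ij}\not\equiv0$.
\end{enumerate}
These are part of the setting of \cite{SK13}. There, optimal plans exist at positive prices, every item is produced in quantity at least $\epsilon$, and the time bound involves the largest $v_{ij}(0)$.

By (A1), linear programming gives rationals $\rho,R>0$ of polynomial length with
\[
[0,\rho]^{nm}\subseteq\cX\subseteq[0,R)^{nm}.
\]
The input includes rationals $v_{max},v_{min}>0$ such that every non-zero $v_{ij}$ lies between them on $[0,R]$. Let $L$ be the total bit length of these two numbers, the budgets and the production constraints.

As in \cite{SK13}, we count arithmetic operations and queries to the marginal utilities. A {\em query} asks for the least $y\in[0,R]$, if any, with $v_{ij}(y)\le c$. This is the step taken in their procedure {\em outbid}, and we need its answer only up to a factor $1+\epsilon/36$. In the main text we also suppose that $u_{ij}$ can be evaluated to within $2^{-k}$ in time polynomial in $k$, $L$ and the length of the argument. The Appendix removes this supposition.

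\paragraph{$\epsilon$-equilibrium}
Prices $P\ge0$, an allocation $X\ge 0$ and plans $Z_s\in\cZ_s$ form an {\em $\epsilon$-equilibrium} if the following hold.
\begin{enumerate}
\item[$I_1$] {\em Sold-out:} $\sum_i x_{ij}=\sum_s z_{sj}$ for every item $j$.
\item[$I_2$] {\em Bang-per-buck:} each consumer $i$ has a number $\alpha_i$ such that $v_{ij}(x_{ij})\le\alpha_ip_j$ for all $j$, and $\alpha_ip_j\le(1+\epsilon)v_{ij}(x_{ij})$ whenever $x_{ij}>0$.
\item[$I_3$] {\em Optimal production:} $Z_s$ maximizes $P\cdot Z$ over $\cZ_s$ for every producer $s$.
\item[$I_4$] {\em Spending:} $(1-\epsilon)e_i\le P\cdot X_i\le e_i$ for every consumer $i$.
\end{enumerate}
These are the four conditions of \cite{SK13} in a stronger form. That paper allows a factor $1+\epsilon$ in $I_1$ and $I_3$, and writes $I_2$ only for purchased items.

\section{Minimax Algorithm for the Production Model}\label{overview}
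\subsection{Notation and Preliminaries}
We may assume that $1/\epsilon$ is a positive integer. Put
\[
e=\sum_ie_i,\qquad e_{min}=\min_ie_i,\qquad \delta=\epsilon/12,\qquad \eta=\delta^2e_{min}.
\]
Weights will lie in the box $\Lambda=[1/H,H]^n$, where $H\ge2$ is the least power of two with
\begin{equation}\label{H}
H\ge\frac{2mRv_{max}}{e_{min}}\qquad\mbox{and}\qquad H\ge\frac{8e}{\rho\,v_{min}} .
\end{equation}

We use three standard results.
\begin{enumerate}
\item[(T1)] {\em Minimax} \cite{S58}. Let $F(a,b)$ be continuous on a product of compact convex sets, convex in $a$ and concave in $b$. Then $\min_a\max_bF=\max_b\min_aF$.

\item[(T2)] {\em Convex minimization} \cite[Section 4.3]{GLS88}. Let $C\subset\mathbb{R}^d$ be a compact convex set given by a membership oracle, a ball inside it and a ball around it. Let $f:C\to[-M,M]$ be continuous and convex, with an oracle that evaluates it to any requested accuracy. Then a rational point of $C$ with $f\le\min f+\zeta$ can be found in oracle time polynomial in $d$, the bit length of the balls, $\log M$ and $\log(1/\zeta)$. (Apply weak optimization to the truncated epigraph, and move the answer slightly towards the centre of that body.)

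\item[(T3)] {\em Linear programming} \cite{T86}. A rational linear program and its dual can be solved with a number of arithmetic operations polynomial in the bit length of the constraint matrix. The numbers used have length polynomial in that of the whole program.
\end{enumerate}

\subsection{Algorithm Overview}
For weights $\lambda\in\Lambda$, define
\[
W(X)=\sum_i\lambda_iU_i(X_i),\qquad S_i(X)=\lambda_i\sum_jx_{ij}v_{ij}(x_{ij}).
\]
If $X$ maximizes $W$ over $\cX$, the multipliers of the supply constraints are prices at which the producers are optimal and consumer $i$ pays $S_i(X)$. So we want a pair $(\lambda,X)$ in which $X$ maximizes $W$ and $S_i(X)=e_i$ for all $i$.

Let one player propose $(\lambda,X)\in\Lambda\times\cX$, and let a second player answer with $(\mu,Y)\in\Lambda\times\cX$. The first pays the second
\begin{equation}\label{game}
F(\lambda,X;\mu,Y)=\sum_i\left[\lambda_iU_i(Y_i)-\lambda_iU_i\Big(\frac{\mu_i}{\lambda_i}X_i\Big)+e_i\ln\frac{\mu_i}{\lambda_i}\right].
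\end{equation}
The answer $Y$ tests whether $X$ maximizes $W$. The answer $\mu$ tests the budgets, because the derivative of $F$ in $\ln\mu_i$ at $\mu=\lambda$ is $e_i-S_i(X)$. Write
\[
\Phi(\lambda,X)=\max_{(\mu,Y)\in\Lambda\times\cX}F(\lambda,X;\mu,Y).
\]

\begin{algorithm}[!h]
\caption{equilibrium}
\begin{algorithmic}[1]
\STATE $w:=$ {\em staircase} \hfill // step functions close to the marginal utilities
\STATE $(\lambda,\bar X):=$ {\em find\_weights} \hfill // one convex program
\STATE $(P,X,Z):=$ {\em clear\_market}$(w,\lambda,\bar X)$ \hfill // one linear program
\end{algorithmic}
\end{algorithm}

\section{Procedures in the algorithm}\label{procedures}
\begin{enumerate}
\item {\em staircase}: for each $i,j$, construct a non-increasing step function $w_{ij}$ with rational data such that
\begin{equation}\label{stair}
v_{ij}\le w_{ij}\le(1+\delta)v_{ij}\quad\mbox{on }[0,R].
\end{equation}
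Queries at geometrically spaced levels give such a function with $O(L/\delta)$ steps; see the Appendix.

\item {\em find\_weights}: compute a rational point $(\lambda,\bar X)\in\Lambda\times\cX$ with $\Phi(\lambda,\bar X)\le\min\Phi+\eta$.

\item {\em clear\_market}: set
\[
\sigma_{ij}(y)=\begin{cases}(1+\delta)\,\lambda_iw_{ij}(y)&\mbox{if } y<\bar x_{ij},\\ (1-2\delta)\,\lambda_iw_{ij}(y)&\mbox{if } y\ge\bar x_{ij},\end{cases}
\qquad\quad \psi_{ij}(x)=\int_0^x\sigma_{ij}(y)\,dy .
\]
The function $\psi_{ij}$ is concave, non-decreasing and piecewise linear. Its kink at $\bar x_{ij}$ penalizes moving away from $\bar X$. Solve
\begin{equation}\label{lp}
\mbox{Maximize }\sum_{i,j}\psi_{ij}(x_{ij})\quad\mbox{subject to}\quad
\sum_ix_{ij}\le\sum_sz_{sj},\quad 0\le x_{ij}\le R,\quad Z_s\in\cZ_s .
\end{equation}
With one variable for each step of each $\sigma_{ij}$, this is a linear program. Let $(X,Z)$ be an optimal solution, and let $\pi\ge0$ be optimal multipliers of the supply constraints. Add any unsold supply to the bundle of consumer $1$. This keeps $X$ in $\cX$, and keeps it optimal since the $\psi_{ij}$ are non-decreasing. Return $X$, $Z$ and $P=\pi/(1+3\delta)^2$.
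\end{enumerate}

\section{Properties of the procedures}\label{properties}
\subsection{Procedure find\_weights}

\begin{lemma}\label{zero}
The function $\Phi$ is convex on $\Lambda\times\cX$, and its minimum is $0$.
\end{lemma}

\begin{proof}
Fix $(\mu,Y)$. The first term of (\ref{game}) is linear in $\lambda_i$ and the last is convex in $\lambda_i$. The function $\lambda_iU_i(\mu_iX_i/\lambda_i)$ is the perspective of the concave function $X_i\mapsto U_i(\mu_iX_i)$, so it is jointly concave in $(\lambda_i,X_i)$. Hence $F$ is convex in $(\lambda,X)$, and so is $\Phi$.

Now fix $(\lambda,X)$ and write $\mu_i=2^{\theta_i}$. For $c\ge0$, the derivative of $\theta\mapsto u_{ij}(c2^\theta)$ is $(\ln2)\,y\,v_{ij}(y)$ with $y=c2^\theta$. This is non-decreasing in $\theta$ by (\ref{wgs}). Hence $F$ is concave in $(\theta,Y)$.

Finally, $F=0$ when $(\lambda,X)=(\mu,Y)$. So (T1) gives
\[
0\le\min_{\lambda,X}\max_{\theta,Y}F=\max_{\theta,Y}\min_{\lambda,X}F\le0 .\qedhere
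\]
\end{proof}

From now on $(\lambda,\bar X)$ is the output of {\em find\_weights}, and $W$ and $S_i$ refer to these weights. By Lemma~\ref{zero}, $F(\lambda,\bar X;\mu,Y)\le\eta$ for every answer $(\mu,Y)$.

\begin{lemma}\label{weights}
{\em (a)} $W(Y)\le W(\bar X)+\eta$ for all $Y\in\cX$. \ {\em (b)} $|S_i(\bar X)-e_i|\le2\delta e_i$ for all $i$.
\end{lemma}

\begin{proof}
For (a), take $\mu=\lambda$.

For (b), take $Y=\bar X$, and obtain $\mu$ from $\lambda$ by multiplying $\lambda_i$ by $1+t$, where $t=\pm\delta$. If $\mu\in\Lambda$, concavity of $U_i$ and the bound $\ln(1+t)\ge t-t^2$ give
\[
\eta\ \ge\ \lambda_iU_i(\bar X_i)-\lambda_iU_i\big((1+t)\bar X_i\big)+e_i\ln(1+t)\ \ge\ -tS_i(\bar X)+e_i(t-t^2),
\]
and therefore
\begin{equation}\label{test}
t\,\big(e_i-S_i(\bar X)\big)\le2\delta^2e_i .
\end{equation}
It remains to deal with the boundary of $\Lambda$.

If $\lambda_i\ge2/H$, then $t=-\delta$ is allowed and (\ref{test}) gives $S_i(\bar X)\le(1+2\delta)e_i$. Otherwise $S_i(\bar X)\le(2/H)\,mRv_{max}\le e_i$ by (\ref{H}). So the upper bound in (b) holds for all $i$.

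For the lower bound, apply (a) to $y_{ij}=(\bar x_{ij}+\rho)/2$, which defines a point of $\cX$. Dropping indices,
\[
u(y)-u(\bar x)\ \ge\ v(y)\,\frac{\rho-\bar x}{2}\ \ge\ \frac{\rho}{2}\,v(y)-\bar x\,v(\bar x),
\]
because $v(y)\,\bar x/2\le v(\bar x/2)\,\bar x/2\le\bar x\,v(\bar x)$. Multiply by $\lambda_i$ and sum over $i,j$. Since every consumer values some item,
\[
\frac{\rho\,v_{min}}{2}\sum_i\lambda_i\ \le\ \eta+\sum_iS_i(\bar X)\ \le\ 2e .
\]
By (\ref{H}), every $\lambda_i$ is at most $H/2$. So $t=\delta$ is allowed, and (\ref{test}) gives $S_i(\bar X)\ge(1-2\delta)e_i$.
\end{proof}

\subsection{Procedure clear\_market}
By (\ref{stair}), the slopes satisfy
\begin{equation}\label{slopes}
\begin{aligned}
(1+\delta)\,\lambda_iv_{ij}(y)&\le\sigma_{ij}(y)\le(1+3\delta)\,\lambda_iv_{ij}(y)&&\mbox{for } y<\bar x_{ij},\\
(1-3\delta)\,\lambda_iv_{ij}(y)&\le\sigma_{ij}(y)\le(1-\delta)\,\lambda_iv_{ij}(y)&&\mbox{for } y\ge\bar x_{ij}.
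\end{aligned}
\end{equation}

\begin{lemma}\label{kink}
Every optimal allocation $X$ of (\ref{lp}) satisfies $|S_i(X)-e_i|\le3\delta e_i$ for all $i$.
\end{lemma}

\begin{proof}
Let $\Delta_{ij}=\lambda_i\big(u_{ij}(x_{ij})-u_{ij}(\bar x_{ij})\big)$. Integrating (\ref{slopes}) gives $\psi_{ij}(x_{ij})-\psi_{ij}(\bar x_{ij})\le\Delta_{ij}-\delta|\Delta_{ij}|$, on whichever side of $\bar x_{ij}$ the point $x_{ij}$ lies. Since $X$ is optimal and $\bar X$ is feasible,
\[
0\ \le\ W(X)-W(\bar X)-\delta\sum_{i,j}|\Delta_{ij}| .
\]
Lemma~\ref{weights}(a) now yields $\sum_{i,j}|\Delta_{ij}|\le\eta/\delta=\delta e_{min}$.

For $0\le a\le b$, condition (\ref{wgs}) and concavity give
\[
0\ \le\ b\,v_{ij}(b)-a\,v_{ij}(a)\ \le\ (b-a)\,v_{ij}(b)\ \le\ u_{ij}(b)-u_{ij}(a).
\]
Hence $|S_i(X)-S_i(\bar X)|\le\sum_j|\Delta_{ij}|\le\delta e_i$, and Lemma~\ref{weights}(b) completes the proof.
\end{proof}

\section{Analysis of the algorithm}\label{analysis}
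\subsection{Equilibrium conditions}

\begin{lemma}\label{correct}
The output $(P,X,Z)$ is an $\epsilon$-equilibrium.
\end{lemma}

\begin{proof}
Condition $I_1$ holds by construction. By linear programming duality, $(X,Z)$ maximizes
\[
\sum_{i,j}\big(\psi_{ij}(x_{ij})-\pi_jx_{ij}\big)+\sum_s\pi\cdot Z_s
\]
subject only to $0\le x_{ij}\le R$ and $Z_s\in\cZ_s$. Each term is thus maximized separately. For the producers this is $I_3$.

For the consumers, note that $x_{ij}<R$. So $\pi_j$ is at least the right slope of $\psi_{ij}$ at $x_{ij}$, and it is at most the left slope if $x_{ij}>0$. By (\ref{slopes}) and continuity of $v_{ij}$,
\begin{equation}\label{prices}
\pi_j\ge(1-3\delta)\lambda_iv_{ij}(x_{ij})\ \mbox{ always},\qquad
\pi_j\le(1+3\delta)\lambda_iv_{ij}(x_{ij})\ \mbox{ if } x_{ij}>0 .
\end{equation}
Let $\kappa=(1+3\delta)/(1-3\delta)\le1+8\delta$. With $\alpha_i=\kappa(1+3\delta)/\lambda_i$, the inequalities (\ref{prices}) give $I_2$ with the factor $\kappa\le1+\epsilon$.

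Multiply (\ref{prices}) by $x_{ij}$, sum over $j$, and apply Lemma~\ref{kink}. The result is
\[
(1-3\delta)^2e_i\le\pi\cdot X_i\le(1+3\delta)^2e_i .
\]
Thus $\kappa^{-2}e_i\le P\cdot X_i\le e_i$. This gives $I_4$, since $\kappa^{-2}\ge(1-6\delta)^2\ge1-\epsilon$.
\end{proof}

\subsection{Running time}

\begin{lemma}\label{time}
The number of arithmetic operations and queries is polynomial in $L$ and $1/\epsilon$.
\end{lemma}

\begin{proof}
Membership in $\cX$ is a linear program, and $\cX$ lies between two known cubes. The numbers $\log H$ and $\log(1+\max|F|)$ are polynomial in $L$, because each $u_{ij}$ is $v_{max}$-Lipschitz. For the same reason $F$ can be evaluated to any accuracy in polynomial time.

We saw that $F$ is concave in $(\theta,Y)\in[-\log_2H,\log_2H]^n\times\cX$. So (T2) evaluates $\Phi$ to any accuracy in polynomial time. Since $\Phi$ is continuous and convex, a second use of (T2) carries out {\em find\_weights}.

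Procedure {\em staircase} makes $O(nmL/\delta)$ queries. The constraint matrix of (\ref{lp}) then has polynomial size, and consists of the matrices $A_s$ and entries $0,\pm1$. So (T3) carries out {\em clear\_market}.
\end{proof}

The numbers that occur have length polynomial in $L$, $1/\epsilon$ and the length of the query answers. The bit complexity is therefore polynomial in these three quantities.

\begin{theorem}
Consider MEP with separable concave utilities satisfying (\ref{wgs}), linear production constraints, and assumptions (A1) and (A2). An $\epsilon$-equilibrium can be computed with a number of arithmetic operations and queries polynomial in $L$ and $1/\epsilon$. In particular, the problem has a PTAS.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{correct} and~\ref{time}. If the values of the $u_{ij}$ are not available, first replace the utilities as described in the Appendix.
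\end{proof}

\section{Conclusion}
In the Fisher model with separable W.G.S.\ utilities and linear production constraints, under (A1) and (A2), approximate equilibrium reduces to one convex program and one linear program. The budgets enter the running time only through their bit length, whereas the bound in \cite{SK13} grows with their sum. The algorithm is centralized, and we have not tried to keep the degree of the polynomial small. Shin and Kapoor also mention, without proof, extensions to general convex production sets and to the Arrow-Debreu model. These are outside their theorem and are not treated here.

\appendix
\section{Appendix - Access to the utilities}
If $v_{ij}\equiv0$, take $w_{ij}=0$. Otherwise write $v=v_{ij}$.

\paragraph{Procedure staircase}
Let $\gamma=\delta/3$. Query every integer power $c$ of $1+\gamma$ in $[v_{min},2v_{max}]$. When the threshold exists, let $t(c)$ be the answer, rounded up to a rational by a factor of at most $1+\gamma$. The largest level has $t(c)=0$, so we may define
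\[
w(y)=\min\{c:\ t(c)\le y\}.
\]
This step function is non-increasing and satisfies $w\ge v$.

For the upper bound in (\ref{stair}), fix $y\in[0,R]$ and put $c'=w(y)/(1+\gamma)$. If $v(R)\ge c'$, then $v(y)\ge c'$. Otherwise $c'$ was queried and $y<t(c')$. Then $v(y/(1+\gamma))>c'$, and (\ref{wgs}) gives $v(y)\ge c'/(1+\gamma)$. In both cases $w(y)\le(1+\gamma)^2v(y)\le(1+\delta)v(y)$.

\paragraph{Working from queries alone}
Let $w$ take the value $c_k$ between $t_{k-1}$ and $t_k$, where $0=t_0<\dots<t_N=R$. Define
\[
\tilde v(y)=\max_{1\le k\le N}\ c_k\min\{1,\,t_k/y\},\qquad \tilde v(0)=c_1 .
\]
Each term of the maximum is continuous, non-increasing and satisfies (\ref{wgs}), so the same is true of $\tilde v$. We have $c_k\le(1+\delta)v(t_k)$ by (\ref{stair}), and $v(t_k)\min\{1,t_k/y\}\le v(y)$ by monotonicity and (\ref{wgs}). Therefore
\[
v\le w\le\tilde v\le(1+\delta)v\le(1+\delta)w\quad\mbox{on }[0,R].
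\]
In particular, $(1+\delta)w$ satisfies (\ref{stair}) for $\tilde v$.

The integral $\tilde u$ of $\tilde v$ consists of $O(N)$ linear and logarithmic pieces. It can be evaluated to within $2^{-k}$ with polynomially many operations. Very small breakpoints do not matter here, since the interval $[0,2^{-k-2}/v_{max}]$ contributes at most $2^{-k-1}$.

Run {\em find\_weights} and {\em clear\_market} with the utilities $\tilde u_{ij}$, the step functions $(1+\delta)w_{ij}$, and $v_{max}$ doubled. Conditions $I_1$, $I_3$ and $I_4$ do not involve the utilities. The proof of Lemma~\ref{correct} gives $I_2$ for $\tilde v$ with the factor $\kappa$. Hence $I_2$ holds for $v$ with the factor $\kappa(1+\delta)\le(1+8\delta)(1+\delta)\le1+\epsilon$.

\begin{thebibliography}{99}
\small

\bibitem{ABH59} K.~J. Arrow, H.~D. Block and L.~Hurwicz. On the stability of the competitive equilibrium, II. {\em Econometrica} 27, 1959.

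\bibitem{AD54} K.~J. Arrow and G.~Debreu. Existence of an equilibrium for a competitive economy. {\em Econometrica} 22:265--290, 1954.

\bibitem{CYZ10} L.~Chen, Y.~Ye and J.~Zhang. On equilibrium pricing as convex optimization. {\em Journal of Computational Mathematics} 28:569--578, 2010.

\bibitem{CCT25} Y.~K. Cheung, R.~Cole and Y.~Tao. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852.

\bibitem{CMV05} B.~Codenotti, B.~McCune and K.~Varadarajan. Market equilibrium via the excess demand function. {\em STOC}, pages 74--83, 2005.

\bibitem{DGV16} N.~R. Devanur, J.~Garg and L.~A. V\'egh. A rational convex program for linear Arrow-Debreu markets. {\em ACM Transactions on Economics and Computation} 5(1), 2016.

\bibitem{EG59} E.~Eisenberg and D.~Gale. Consensus of subjective probabilities: the pari-mutuel method. {\em Annals of Mathematical Statistics} 30:165--168, 1959.

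\bibitem{E74} I.~Ekeland. On the variational principle. {\em Journal of Mathematical Analysis and Applications} 47:324--353, 1974.

\bibitem{GHV19} J.~Garg, E.~Husi\'c and L.~A. V\'egh. Auction algorithms for market equilibrium with weak gross substitute demands. arXiv:1908.07948.

\bibitem{GKV04} R.~Garg, S.~Kapoor and V.~V. Vazirani. An auction-based market equilibrium algorithm for the separable gross substitutability case. {\em APPROX}, 2004.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{JVY05} K.~Jain, V.~V. Vazirani and Y.~Ye. Market equilibria for homothetic, quasi-concave utilities and economies of scale in production. {\em SODA}, 2005.

\bibitem{KMV07} S.~Kapoor, A.~Mehta and V.~V. Vazirani. An auction-based market equilibrium algorithm for a production model. {\em Theoretical Computer Science} 378, 2007.

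\bibitem{N60} T.~Negishi. Welfare economics and existence of an equilibrium for a competitive economy. {\em Metroeconomica} 12:92--97, 1960.

\bibitem{NI55} H.~Nikaid\^o and K.~Isoda. Note on non-cooperative convex games. {\em Pacific Journal of Mathematics} 5:807--815, 1955.

\bibitem{SK13} J.~Shin and S.~Kapoor. Auction algorithm for production models. arXiv:1304.4618.

\bibitem{S58} M.~Sion. On general minimax theorems. {\em Pacific Journal of Mathematics} 8:171--176, 1958.

\bibitem{TXZ26} Y.~Tao, Y.~Xing and W.~Zheng. Unifying Fisher market equilibria and Lindahl equilibria through joint production. arXiv:2612.50391.

\bibitem{T86} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. {\em Operations Research} 34:250--256, 1986.

\end{thebibliography}

\end{document}
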